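# Limits of Perturb-and-MAP Parameter Learning for Log-supermodular Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study maximum likelihood for log-supermodular models on $D$ binary variables when the log-partition function is replaced by its logistic "perturb-and-MAP" upper bound. Shpakova and Bach advocated this bound because the L-field bound learns only the independent model. We ask what fraction of the maximum-likelihood gain over the independent model it recovers. The worst-case fraction is $\Theta(1/D)$. For sums of submodular potentials on $r$ variables it is $\Theta(1/r)$, provided that the maximum-likelihood model has either a bounded number of potentials or a bounded interaction strength at each variable. On a near-critical random-cluster model, logistic learning degenerates asymptotically even with infinite, well-specified data: a weight of at least $1/6$ is estimated as $O(D^{-1/3}\log D)$. Conversely, in every log-supermodular family with free unary terms, a maximum-likelihood gain of $g$ nats per variable implies a logistic gain of $\Omega(g^{3/2}/\log(e/g))$ per variable. The example shows that the exponent $3/2$ cannot be lowered below $4/3$.

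## 1 Introduction

Learning a log-supermodular model by maximum likelihood requires its log-partition function. No polynomial-time scheme is known for relative approximation of the partition function; the recent algorithm of Liu and Yin [12] takes time $\exp(\tilde O(D^{1/3}))$. A practical alternative is to maximize a lower bound on the likelihood that needs only submodular minimization.

Shpakova and Bach [16] compared two such bounds. With L-field [4], setting every interaction weight to zero is optimal for all data. The logistic bound of Hazan and Jaakkola [6] is tighter, avoids this collapse, and can be optimized with one submodular minimization per step. It was later extended to other losses and larger problems [17]. These papers do not quantify how much it learns.

Earlier analyses of the logistic bound concern entropy, sampling error and concentration [2, 7]. Parameters learned by perturbation are known to differ from the Gibbs parameters [11, 14], and limits on learning are known for the Bethe approximation [8]. We know of no earlier approximation ratio for logistic learning, in either direction. As in work on bounded tree-width networks [9], we measure learning by the *gain* in log-likelihood over the independent model. L-field has gain zero. Our results are as follows.

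- In Section 3, we bound the logistic approximation at a raised temperature from above by the exact log-partition function. These inequalities are reverse forms of the bound of [6].
- In Section 4.1, we deduce that logistic learning recovers at least a fraction $1/(r\min\{24d,\,10(\lambda+4)\})$ of the gain of any model in the family of order $r$, degree $d$ and width $\lambda$. In particular, it always recovers a fraction $1/(24D)$.
- In Section 4.2, we show that a maximum-likelihood gain of $g$ per variable implies a logistic gain of $\Omega(g^{3/2}/\log(e/g))$ per variable, for arbitrary submodular base functions.
- In Section 5, we construct examples that limit any improvement. Higher-order Potts potentials show that the rates $1/r$ and $1/D$ are optimal. On a random-cluster model, maximum likelihood gains at least $\log D$ nats while the logistic gain tends to zero.

Throughout, learned parameters are judged by the likelihood of the log-supermodular model they define, which is the objective in [16]. Using them only inside a perturb-and-MAP sampler, as in [11, 14], is a different question.

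## 2 Log-supermodular models and likelihood gains

This section fixes notation and expresses learning through two convex functionals.

### 2.1 Submodular functions

We identify $x\in\{0,1\}^D$ with a set. A function $F$ is supermodular if $F(x)+F(y)\le F(x\vee y)+F(x\wedge y)$, and $f=-F$ is then submodular. Equivalently, each derivative $\partial_iF(x)=F(x\cup i)-F(x\setminus i)$ is nondecreasing. Note that $\partial_iF(x)$ does not depend on $x_i$. For $x\le y$,
$$\sum_{i\in y\setminus x}\partial_iF(x)\le F(y)-F(x)\le\sum_{i\in y\setminus x}\partial_iF(y).\tag{1}$$

The increment $F(x\cup B)-F(x)$ is superadditive over disjoint sets $B$, and so is $F(x\setminus B)-F(x)$. Partial maximization preserves supermodularity, and the largest maximizer of $F(y)+\xi^\top y$ is nondecreasing in $\xi$ [18].

We use three measures of complexity, for $F$ and $-F$ alike.

- $F$ has **order** $r$ if it is a modular function plus a sum of supermodular terms $F_S(x_S)$ with $|S|\le r$.
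- This decomposition has **degree** $d$ if each variable lies in at most $d$ of the sets $S$.
- $F$ has **width** $\lambda$ if $\max\partial_iF-\min\partial_iF\le\lambda$ for all $i$.

Graph cuts have order $2$. Every supermodular function has order $D$ with degree $1$.

### 2.2 Log-supermodular distributions

As in [16], we consider the family
$$p_f(x)=e^{-f(x)-A(f)},\qquad f(x)=\sum_{k=1}^K\alpha_kf_k(x)-t^\top x,\qquad \alpha\in\mathbb R_+^K,\ t\in\mathbb R^D,$$
where the base functions $f_k$ are submodular. For $z$ with independent standard logistic entries, the bound of [6] is
$$A(f)\le A_{\rm Logistic}(f)=\mathbb E\max_y\{z^\top y-f(y)\}.$$
Equality holds for modular $f$.

The data are an arbitrary distribution $\hat p$, empirical or not, with mean $\mu\in(0,1)^D$. Let $\nu$ be the product distribution with mean $\mu$. The *gain* and the *surrogate gain* of $f$ are
$$\Gamma(f)=\mathbb E_{\hat p}\log\frac{p_f}{\nu},\qquad \Gamma_{\log}(f)=\Gamma(f)+A(f)-A_{\rm Logistic}(f)\le\Gamma(f).$$
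Write $\Gamma^*$ and $\Gamma^*_{\log}$ for their suprema over the family. Logistic learning maximizes $\Gamma_{\log}$. An $\varepsilon$-maximizer therefore has true gain at least $\Gamma^*_{\log}-\varepsilon$.

### 2.3 Centered log-partition functions

Let $c_i=\log\frac{\mu_i}{1-\mu_i}$, $v_i=\mu_i(1-\mu_i)$, $\xi=z+c$ and $X_i=1\{\xi_i>0\}$. Then $X\sim\nu$, and the density of $\xi_i$ at $u$ is at most $v_ie^{|u|}$. Define
$$\Lambda(F)=\log\mathbb E_\nu e^F,\qquad \Lambda_{\log}(F)=\mathbb E\max_y\Big\{F(y)-\sum_{i:\,y_i\ne X_i}|\xi_i|\Big\}.$$
If $p_f\propto\nu e^F$, then
$$\Gamma(f)=\mathbb E_{\hat p}F-\Lambda(F),\qquad\Gamma_{\log}(f)=\mathbb E_{\hat p}F-\Lambda_{\log}(F).\tag{2}$$

To eliminate the modular part, set $F_t(x)=F(x)+t^\top(x-\mu)$ and
$$\Phi(F)=\min_t\Lambda(F_t)-\mathbb E_\nu F,\qquad \Phi_{\log}(F)=\min_t\Lambda_{\log}(F_t)-\mathbb E_\nu F.$$
Both minima are attained, since $\Lambda(F_t)$ is coercive in $t$ and $\Lambda_{\log}\ge\Lambda$.

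Let $\mathcal P$ be the set of distributions with mean $\mu$, and let $\Delta_q(F)=\mathbb E_qF-\mathbb E_\nu F$. Exponential-family duality [19] gives
$$\Lambda(F)=\max_q\{\mathbb E_qF-\mathrm{KL}(q\|\nu)\},\qquad \Phi(F)=\max_{q\in\mathcal P}\{\Delta_q(F)-\mathrm{KL}(q\|\nu)\}.\tag{3}$$
The second maximizer is proportional to $\nu e^{F_t}$ for some $t$. The functional $\Phi$ is convex and nonnegative, with $\Phi(0)=0$.

For $F=-\sum_k\alpha_kf_k$, the two gains maximized over $t$ are
$$\Delta_{\hat p}(F)-\Phi(F)\qquad\text{and}\qquad\Delta_{\hat p}(F)-\Phi_{\log}(F).\tag{4}$$

Finally, suppose that $Y$ is generated one coordinate at a time, and that $Y_i$ has mean $\mu_i+\delta_i$ given all earlier randomness. The chain rule, convexity and $\mathrm{KL}\le\chi^2$ give
$$\mathrm{KL}(\mathrm{law}(Y)\|\nu)\le\sum_i\mathbb E\,\delta_i^2/v_i.\tag{5}$$

## 3 Comparing the logistic bound with the log-partition function

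By (4), an inequality $\Phi_{\log}(\theta F)\le\theta\Phi(F)$ lets logistic learning recover a fraction $\theta$ of the gain of $F$. We prove three inequalities of this kind, the last with an additive error, and then a lower bound on $\Phi_{\log}$.

### 3.1 Bounded degree

**Proposition 1.** *If $F$ has order $r$ and degree $d$, then $\Phi_{\log}(\theta F)\le\theta\Phi(F)$ for $\theta=1/(24rd)$.*

*Proof.* **One term.** We first show that every function $F$ of $r$ variables satisfies
$$\Lambda_{\log}\big(F/(24r)\big)\le\Lambda(F)/(24r).\tag{6}$$
After subtracting a constant, assume $\Lambda(F)=0$. Let $H=\log\frac{1+e^F}{2}$. Then $F\le2H$, $H\ge-\log2$ and $\mathbb E_\nu e^H=1$. It suffices to prove $\Lambda_{\log}(\tau H)\le0$ for $\tau=1/(12r)$.

Bounding the maximum by a sum gives
$$\Lambda_{\log}(\tau H)\le\tau\mathbb E_\nu H+\sum_{x\ne y}\mathbb E\Big[1\{X=x\}\Big(\tau H(y)-\tau H(x)-\sum_{i:\,x_i\neq y_i}|\xi_i|\Big)_+\Big].$$
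Suppose that $x$ and $y$ differ in $j$ coordinates, and put $a=\tau(H(y)-H(x))_+$. By the density bound and $v_i\le\min\{\mu_i,1-\mu_i\}$, the corresponding term is at most
$$\min\{\nu(x),\nu(y)\}\,e^a\frac{a^{j+1}}{(j+1)!}.$$

At most one orientation of each pair contributes. Charge the pair to an endpoint with the larger value of $|H|$. At that endpoint, $a\le b:=2\tau|H|$. The sum over pairs is thus at most
$$\mathbb E_\nu\Big[e^b\sum_{j\ge1}\frac{r^jb^{j+1}}{j!\,(j+1)!}\Big]\le\mathbb E_\nu\Big[\frac{rb^2}2e^{(r+1)b}\Big]\le\frac\tau6\,\mathbb E_\nu\big[H^2e^{|H|/3}\big].$$
Jensen's inequality and $H\ge-\log 2$ give
$$e^H-1-H=H^2\int_0^1(1-s)e^{sH}ds\ge\tfrac12H^2e^{H/3}\ge\tfrac16H^2e^{|H|/3}.$$
Hence $\Lambda_{\log}(\tau H)\le\tau\mathbb E_\nu[e^H-1]=0$, which proves (6). Applying (6) to $F_t$ and minimizing over $t$ gives the same inequality for $\Phi_{\log}$ and $\Phi$.

**Several terms.** Modular terms do not affect $\Phi$ or $\Phi_{\log}$, so let $F=\sum_SF_S$. Give each set containing $i$ a share $1/d$ of the cost $|\xi_i|$, and maximize each term separately. This yields
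$$\Phi_{\log}(\theta F)\le\frac1d\sum_S\Phi_{\log}(d\theta F_S)\le\theta\sum_S\Phi(F_S),$$
where each summand is computed on $\{0,1\}^S$.

Ruozzi [15] proved that the Bethe approximation is a lower bound on the partition function of any binary model with log-supermodular factors. Thus, for any distributions $q_S$ on $\{0,1\}^S$ with means $\mu_S$, and any $t$,
$$\Lambda(F_t)\ge\sum_S\big\{\mathbb E_{q_S}F_S-\mathrm{KL}(q_S\|\nu_S)\big\}.$$
By (3), this gives $\sum_S\Phi(F_S)\le\Phi(F)$. ∎

### 3.2 Bounded width

Splitting the cost loses too much on dense models. We instead bound the entropy of the perturb-and-MAP distribution from below. An upper bound on this entropy appears in [7].

**Proposition 2.** *If $F$ has order $r$, then $\Phi_{\log}(F)\le\Phi(2rF)/r$.*

*Proof.* Absorb into $F$ the minimizing $t$ in the definition of $\Phi_{\log}$. Let $Y$ be the almost surely unique maximizer of $F(y)+\xi^\top y$, and let $q$ be its law. The gradient of $\Lambda_{\log}(F_t)$ at $t=0$ is $\mathbb EY-\mu$, so $q\in\mathcal P$. Dropping the nonnegative cost gives $\Phi_{\log}(F)\le\Delta_q(F)$.

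The event $Y=y$ requires $y_i=1\{\xi_i+\partial_iF(y)>0\}$ for every $i$, almost surely. For fixed $y$, these conditions are independent. Using Jensen's inequality in the denominators,
$$q(y)\le\prod_i\frac{\nu_i(y_i)e^{y_i\partial_iF(y)}}{1-\mu_i+\mu_ie^{\partial_iF(y)}}\le\nu(y)\exp\Big(\sum_i(y_i-\mu_i)\partial_iF(y)\Big).$$
Therefore
$$\mathrm{KL}(q\|\nu)\le\sum_S\sum_{i\in S}\mathrm{Cov}\big(Y_i,\partial_iF_S(Y)\big).$$

The vector $Y$ is a nondecreasing function of independent variables. By Harris's inequality [5], nondecreasing functions of $Y$ have nonnegative covariance.

Now replace the coordinates of $Y_S$ by independent copies, one at a time, starting with $i$. This is the usual argument relating association to the supermodular order [3]. Replacing coordinate $j$ lowers the expectation of $F_S$ by the covariance of $Y_j$ with a partial average of $\partial_jF_S$, which is nonnegative. The first decrease is $\mathrm{Cov}(Y_i,\partial_iF_S(Y))$, and the total decrease is $\Delta_q(F_S)$.

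Each covariance in the sum is thus at most $\Delta_q(F_S)$, so $\mathrm{KL}(q\|\nu)\le r\Delta_q(F)$. By (3), $\Phi(2rF)\ge r\Delta_q(F)\ge r\Phi_{\log}(F)$. ∎

Proposition 2 misses the form we need by a factor of two. We recover it by doubling correlations at a constant-factor cost in relative entropy.

**Proposition 3.** *If $F$ is supermodular of width $1/5$, then $\Phi(20F)\ge40\,\Phi(F)$.*

*Proof.* Let $q\propto\nu e^{F_t}$ attain $\Phi(F)$, and write $q(y_i=1\mid y_{<i})=\mu_i+\delta_i(y_{<i})$. All conditional log-odds of $y_i$, including the unconditional value $c_i$, lie in one interval of length $1/5$. Hence $|\delta_i|\le(e^{1/5}-1)v_i\le v_i/4$.

Between $\mu_i$ and $\mu_i+\delta_i$, the binary relative entropy has second derivative at least $4/(5v_i)$. The chain rule then gives
$$\mathrm{KL}(q\|\nu)\ge\tfrac25\sum_i\mathbb E_q\delta_i^2/v_i.\tag{7}$$

We generate $X\sim\nu$ and four vectors $Y^1,\dots,Y^4\sim q$ together. At step $i$, draw $U_i$ uniformly from $[0,1]$ and set $X_i=1\{U_i<\mu_i\}$. For each $l$, let $\delta_i^l=\delta_i(Y^l_{<i})$, and reserve an interval of length $|\delta_i^l|$. Place it above $\mu_i$ if $\delta_i^l>0$ and below $\mu_i$ otherwise. Since $4|\delta_i^l|\le v_i$, the four intervals can be chosen disjoint, as functions of the past. Set $Y_i^l=1-X_i$ if $U_i$ lies in the $l$-th interval, and $Y_i^l=X_i$ otherwise.

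Let $Y^+$ be the union, and $Y^-$ the intersection, of $X,Y^1,\dots,Y^4$. The four vectors differ from $X$ on disjoint sets. Superadditivity and supermodularity give
$$\begin{aligned}F(Y^+)+F(Y^-)-2F(X)&\ge\sum_l\big[F(X\vee Y^l)+F(X\wedge Y^l)-2F(X)\big]\\&\ge\sum_l\big[F(Y^l)-F(X)\big].\end{aligned}$$
For modular functions both steps are equalities. The equal mixture $q'$ of the laws of $Y^+$ and $Y^-$ therefore lies in $\mathcal P$, and $\Delta_{q'}(F)\ge2\Delta_q(F)$.

By (5), convexity and (7),
$$\mathrm{KL}(q'\|\nu)\le\sum_i\mathbb E\Big(\sum_l|\delta_i^l|\Big)^2/v_i\le16\sum_i\mathbb E_q\delta_i^2/v_i\le40\,\mathrm{KL}(q\|\nu).$$
Inserting $q'$ in (3) for $20F$ finishes the proof. ∎

### 3.3 Arbitrary order

The next inequality has no dependence on the order. Its proof uses coordinate resampling, a standard tool in Boolean analysis [13]. It also shifts the means in proportion to $v_i$, at quadratic cost; such shifts appear in the threshold smoothing of [12].

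**Proposition 4.** *Let $G$ be supermodular with $|\partial_iG|\le L$ for all $i$, where $L\ge1$. For $\eta\in(0,1]$ and $\theta=\eta/(544L)$,*
$$\Lambda_{\log}(\theta G)\le\theta\big(\Lambda(G)+\eta^2D\big).$$

*Proof.* Assume $\mathbb E_\nu G=0$, so that $\Lambda(G)\ge0$. Put $M=\Lambda(G)+\eta^2D$, $h=\eta/4$ and $w_i=\partial_iG$. Let $\nu_s$ be the product distribution with mean $\mu+sv$. The main task is to bound
$$Q_\pm=\sum_iv_i\,\mathbb E_{\nu_{\pm h}}w_i^2.$$

**Step 1: shifting all means.** The function $\varphi(s)=\mathbb E_{\nu_s}G$ has nondecreasing derivative $\sum_iv_i\mathbb E_{\nu_s}w_i$, and $\varphi(0)=0$. By (3) and (5), $\varphi\le M$ on $[-4h,4h]$. Convexity then gives $|\varphi|\le M$ on this interval, and
$$\varphi'(2h)-\varphi'(h)\le\frac{\varphi(4h)-\varphi(2h)}{2h}-\frac{\varphi(h)}h\le\frac{2M}h.\tag{8}$$

**Step 2: resampling.** Draw $W\sim\nu_h$ and a random set $I$ containing each index independently with probability $\rho=h/2$. Obtain $W'$ from $W$ by resampling the coordinates in $I$. Let $a_i=\mathbb E[w_i(W)\mid I,W_{I^c}]$. Since $w_i$ is nondecreasing and bounded by $L$ in absolute value,
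$$\mathbb Ew_i(W)^2-\mathbb Ea_i^2=\tfrac12\mathbb E\big(w_i(W)-w_i(W')\big)^2\le2L\,\mathbb E\big[w_i(W\vee W')-w_i(W)\big].$$
The vector $W\vee W'$ has independent coordinates with means at most $\mu+2hv$. By (8),
$$Q_+\le\sum_iv_i\mathbb Ea_i^2+4LM/h.\tag{9}$$

**Step 3: the predictable part.** Let $S_\pm=\sum_iv_i\mathbb E(\pm a_i)_+^2$. Given $(I,W_{I^c})$, form $Y\ge W$ by switching on coordinates of $I$ with independent coins, so that the conditional mean of coordinate $i\in I$ rises by $v_i(a_i)_+/(4L)$.

The function $w_i$ ignores coordinate $i$. So the switch at $i$ is conditionally independent of $w_i(W)$, and $a_i$ is independent of the event $i\in I$. By (1),
$$\mathbb EG(Y)\ge\varphi(h)+\frac{\rho S_+}{4L}.$$
Condition on $I$ and generate the coordinates in $I^c$ first. Then (5) and convexity give
$$\mathrm{KL}(\mathrm{law}(Y)\|\nu)\le2h^2\sum_iv_i+\frac{\rho S_+}{8L^2}\le\frac{h^2D}2+\frac{\rho S_+}{8L}.$$
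By (3), $\rho S_+/(8L)\le2M$, that is, $S_+\le32LM/h$. Switching coordinates off gives the same bound for $S_-$.

With (9), we obtain $Q_+\le68LM/h$. The symmetry $x\mapsto1-x$ gives the same bound for $Q_-$.

**Step 4: the perturbed maximum.** Let $Y$ now be the maximizer defining $\Lambda_{\log}(\theta G)$. It can differ from $X$ only where $|\xi_i|\le\theta L$. On this range the density of $\xi_i$ is at most $2v_i$, and $2\theta L\le h$. By moving the threshold on each $\xi_i$, we can therefore define $X^\pm\sim\nu_{\pm h}$ such that both $X$ and $Y$ lie between $X^-$ and $X^+$. By (1),
$$\begin{aligned}G(Y)-G(X)&\le G(X\vee Y)+G(X\wedge Y)-2G(X)\\&\le\sum_{i\in Y\setminus X}w_i(X^+)-\sum_{i\in X\setminus Y}w_i(X^-).\end{aligned}$$
The variables $w_i(X^\pm)$ are independent of $\xi_i$. Hence
$$\begin{aligned}\Lambda_{\log}(\theta G)&\le\sum_i\mathbb E\Big[1_{\xi_i\le0}\big(\theta w_i(X^+)-|\xi_i|\big)_++1_{\xi_i>0}\big(-\theta w_i(X^-)-|\xi_i|\big)_+\Big]\\&\le\theta^2(Q_++Q_-)\le544\,\theta^2LM/\eta=\theta M.\qquad∎\end{aligned}$$

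### 3.4 A lower bound

The perturbed maximizer sees all of the noise before choosing any coordinate, so it profits from every fluctuation of every derivative. Both of our examples exploit this.

**Proposition 5.** *Let $\nu$ be uniform, and let $F$ be supermodular with $|\partial_iF-\mathbb E_\nu\partial_iF|\le1$ for all $i$. Put $\mathcal E=\sum_i\mathrm{Var}_\nu(\partial_iF)$. Then*
$$\Phi_{\log}(\alpha F)\ge\alpha\min\{\alpha,1\}\,\mathcal E/24\qquad\text{for all }\alpha\ge0.$$
*Moreover, some $q\in\mathcal P$ has $\Delta_q(F)\ge\mathcal E/8$.*

*Proof.* Let $b_i=\partial_iF(X)-\mathbb E_\nu\partial_iF$. The variable $U_i=(1+e^{-\xi_i})^{-1}-\frac12$ is uniform on $[-\frac12,\frac12]$ and independent of $b_i$. Fix $\gamma\in[0,1/4]$. Form $Y^+$ from $X$ by switching on each $i$ with $-\gamma b_i<U_i\le0$. Form $Y^-$ by switching off each $i$ with $0<U_i\le-\gamma b_i$.

Since $\mathbb Eb_i=0$, the equal mixture $q$ of their laws lies in $\mathcal P$. By (1),
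$$\Delta_q(F)\ge\frac\gamma2\sum_i\mathbb E\big[b_i\,\partial_iF(X)\big]=\frac{\gamma\mathcal E}2.$$
Taking $\gamma=1/4$ proves the second claim.

When $|U_i|\le1/4$ we have $|\xi_i|\le6|U_i|$. The expected costs of $Y^+$ and $Y^-$ therefore sum to at most $3\gamma^2\mathcal E$. Use both vectors as candidates in $\Lambda_{\log}((\alpha F)_t)$ and average. The terms in $t$ cancel, leaving
$$\Phi_{\log}(\alpha F)\ge(\alpha\gamma-3\gamma^2)\mathcal E/2.$$
Take $\gamma=\min\{\alpha,1\}/6$. ∎

## 4 Parameter learning with the logistic bound

We now turn these inequalities into guarantees for learning. They hold for all data with $\mu\in(0,1)^D$, and the model need not be well specified.

### 4.1 Learning with potentials of order $r$

**Theorem 1.** *Let $f$ be any member of the family, of order $r$, degree $d$ and width $\lambda$. Then*
$$\Gamma^*_{\log}\ \ge\ \frac{\Gamma(f)}{r\min\{24d,\ 10(\lambda+4)\}}.$$
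*In particular, $\Gamma^*_{\log}\ge\Gamma^*/(24D)$ for arbitrary submodular base functions.*

*Proof.* Let $F=-f$. If $\Phi_{\log}(\theta F)\le\theta\Phi(F)$, then (4) gives
$$\Gamma_{\log}^*\ge\theta\Delta_{\hat p}(F)-\Phi_{\log}(\theta F)\ge\theta\,\Gamma(f).$$
Proposition 1 provides $\theta=1/(24rd)$.

For the other bound, let $\varepsilon=1/(20+5\lambda)$. Then $\varepsilon F$ has width $1/5$ and $20\varepsilon\le1$. Proposition 2, Proposition 3 and convexity give, in turn,
$$\Phi_{\log}\Big(\frac{\varepsilon F}{2r}\Big)\le\frac{\Phi(\varepsilon F)}r\le\frac{\Phi(20\varepsilon F)}{40r}\le\frac\varepsilon{2r}\Phi(F).$$
So $\theta=1/(10r(\lambda+4))$ also works. The last claim is the case $r=D$, $d=1$. ∎

For the horizontal and vertical cut functions used in [16], we have $r=2$ and $d=4$. On fully observed images, logistic learning of this model thus recovers a constant fraction of the gain, whatever the image size and coupling strength.

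### 4.2 Learning with arbitrary submodular functions

**Theorem 2.** *For arbitrary submodular base functions, if $g=\Gamma^*/D>0$, then*
$$\frac{\Gamma^*_{\log}}D\ \ge\ 10^{-5}\,\frac{g^{3/2}}{\log(e/g)}.$$

*Proof.* By continuity, it suffices to prove the bound with $g=\Gamma(f)/D$ for each $f$ of positive gain. Note that $g\le\log2$. Set
$$\kappa=10^{-6}g^2,\qquad L=\log\frac4{\kappa g},\qquad\eta=\frac{\sqrt g}2,\qquad\theta=\frac\eta{544L}.$$

Let $\tilde\nu$ be the product distribution with means $(1-2\kappa)\mu_i+\kappa$. Its coordinate probabilities are at least $\kappa$, and $\tilde\nu\ge e^{-4\kappa D}\nu$ pointwise. Write $\tilde\Lambda$ and $\tilde\Lambda_{\log}$ for the functionals built from $\tilde\nu$.

The function $F=\log(p_f/\tilde\nu)$ is supermodular, and so is
$$G(x)=\max_y\{F(y)-L\|x-y\|_1\}.$$
We have $G\ge F$ and $|\partial_iG|\le L$. Bounding the maximum by a sum,
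$$\mathbb E_{\tilde\nu}e^G\le\sum_ye^{F(y)}\prod_i\big(\tilde\nu_i(y_i)+e^{-L}\big)\le(1+e^{-L}/\kappa)^D\le e^{gD/4}.$$
Proposition 4, applied with $\tilde\nu$, gives $\tilde\Lambda_{\log}(\theta F)\le\tilde\Lambda_{\log}(\theta G)\le\theta gD/2$.

The model $p_{f'}\propto\tilde\nu e^{\theta F}$ belongs to the family, with weights $\theta\alpha$. As in (2),
$$\begin{aligned}\Gamma_{\log}(f')&=(1-\theta)\,\mathbb E_{\hat p}\log\frac{\tilde\nu}\nu+\theta\,\Gamma(f)-\tilde\Lambda_{\log}(\theta F)\\&\ge(\theta g/2-4\kappa)D.\end{aligned}$$
Since $L\sqrt g\le18$, we have $4\kappa\le\theta g/4$. Thus $\Gamma_{\log}(f')/D\ge g^{3/2}/(4352L)$. Finally, $L\le16\log(e/g)$. ∎

## 5 Examples

In both examples there is one base function $f_1=-F$. The data distribution $\hat p$ belongs to the family and has all means equal to $1/2$. Neither sampling error nor misspecification plays any role.

Call $f$ *admissible* if $\Gamma_{\log}(f)\ge0$. The choice $(\alpha,t)=(0,0)$ has surrogate gain zero, so every logistic estimate is admissible. This remains true with the $\ell_2$ penalty of [16].

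Suppose that $F$ satisfies the assumptions of Proposition 5, and that $\Delta=\Delta_{\hat p}(F)$ lies in $[0,\mathcal E/24)$. By (4), an admissible $f$ has $\alpha\Delta\ge\Phi_{\log}(\alpha F)$. Proposition 5 and $\Phi\ge0$ then give
$$\alpha\le24\Delta/\mathcal E,\qquad\Gamma(f)\le\alpha\Delta.\tag{10}$$

### 5.1 Higher-order Potts potentials

Split the variables into blocks of size $r$, and let $f_1(x)$ count the blocks on which $x$ is not constant. This is a standard consistency potential in image segmentation [10].

**Theorem 3.** *Let $r\ge13$ divide $D$, and let $\hat p$ be the model with $\alpha=\log2$ and $t=0$. It has order $r$, degree $1$ and width $2\log2$. Every admissible $f$ satisfies*
$$\alpha\le12/r,\qquad\Gamma(f)\le60\,\Gamma^*/r.$$

*Proof.* The quantities $\Delta$, $\mathcal E$ and $\Gamma^*=\mathrm{KL}(\hat p\|\nu)$ add over blocks, so we compute them for one block.

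The block is constant with probability $\varepsilon=2^{1-r}$ under $\nu$, and with probability $a=2\varepsilon/(1+\varepsilon)$ under $\hat p$. So $\Delta=a-\varepsilon\le\varepsilon$. Each $\partial_iF$ equals $1$ and $-1$ with probability $\varepsilon$ each, and is otherwise zero. So $\mathcal E=2r\varepsilon$.

The gain $\Gamma^*$ is the binary relative entropy of $a$ with respect to $\varepsilon$. Hence
$$\Gamma^*\ge\frac{\Delta^2}{2a}=\frac{(1-\varepsilon)\Delta}4\ge\frac\Delta5.$$
Now apply (10). ∎

The dependence on $r$ in Theorem 1 is therefore optimal, even when both degree and width are bounded. Taking $r=D$ shows that the worst-case fraction over all models is $\Theta(1/D)$.

### 5.2 The random-cluster model

In Theorem 3, the gain per variable is exponentially small in $r$. That example leaves open whether logistic learning loses only a factor $\log(1/g)$. The next one shows that it can lose a power of $1/g$.

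Let the variables be the edges of a multigraph, and let $N(x)$ be the dimension of the cycle space of the edge set $x$. The derivative $\partial_eN(x)$ is the indicator that the endpoints of $e$ are connected in $x\setminus e$. Hence $N$ is supermodular. With $f_1=-N$, the family consists of the random-cluster models with cluster weight $e^\alpha$ and arbitrary edge weights.

**Theorem 4.** *There is a constant $C$ such that, for every sufficiently large $D$, there are a multigraph with $D$ edges and a random-cluster distribution $\hat p$ on it with the following properties. Its weight satisfies $\alpha^*\ge1/6$, and $\Gamma^*\ge\log D$. Every admissible $f$ satisfies*
$$\alpha\le CD^{-1/3}\log D,\qquad\Gamma(f)\le CD^{-1/3}\log^2D.$$

*Proof.* Take $D$ vertices and $D$ edges, with all endpoints $u_e,u'_e$ independent and uniform. Under the uniform distribution $\nu$, the selected edges form a critical random graph. We show that it has few independent cycles, but that many edges have $\partial_eN=1$.

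**Few cycles.** The quantity $2^{N(x)}$ counts the subgraphs of $x$ with all degrees even. The classical high-temperature expansion gives
$$2^{N(x)}=\mathbb E_\sigma\prod_e(1+x_e\sigma_{u_e}\sigma_{u'_e}),$$
where $\sigma$ assigns independent uniform signs to the vertices. Let $m$ be the average of these signs. By Hoeffding's inequality, each of its $D+1$ values has probability at most $e^{-Dm^2/2}$. Averaging over $x$ and the graph,
$$\mathbb E\,2^N=\mathbb E_\sigma(1+m^2/2)^D\le\mathbb E_\sigma e^{Dm^2/2}\le D+1.\tag{11}$$

**Many nonzero derivatives.** Put $P_e=\mathbb E_\nu\partial_eN$. Its average over graphs is the probability that two independent uniform vertices are connected by $\mathrm{Bin}(D-1,1/2)$ random edges.

With probability tending to one, this number of edges exceeds a Poisson variable of mean $D/2-D^{2/3}/4$. The graph can thus be coupled to contain an Erdős–Rényi graph $G(D,D^{-1}-D^{-4/3})$ with probability tending to one. By Aldous [1], the size of the largest component of that graph, divided by $D^{2/3}$, converges in distribution to an almost surely positive limit. Hence $\mathbb E\sum_eP_e=\Omega(D^{1/3})$.

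By (11), the event $\mathbb E_\nu2^N>D^3$ has probability $O(D^{-2})$. Since $\sum_eP_e\le D$, we can fix a graph with
$$\mathbb E_\nu2^N\le D^3,\qquad\sum_eP_e=\Omega(D^{1/3}).$$
The first bound gives $\nu(N\ge j)\le D^32^{-j}$, so $\mathbb E_\nu N^2=O(\log^2D)$. The degree-one Fourier coefficients of $N$ are $P_e/2$, so Bessel's inequality gives $\sum_eP_e^2=O(\log^2D)$. Therefore
$$\mathcal E=\sum_eP_e(1-P_e)=\Omega(D^{1/3}).$$

**The data.** Let $q_\alpha\in\mathcal P$ be the unique maximizer for $\Phi(\alpha N)$ in (3). It belongs to the family and depends continuously on $\alpha$. The quantity $\Delta_{q_\alpha}(N)$ is zero at $\alpha=0$ and tends to $\max_{q\in\mathcal P}\Delta_q(N)$ as $\alpha\to\infty$. By Proposition 5, this maximum is at least $\mathcal E/8$.

For large $D$, we can thus choose $\alpha^*$ so that $\hat p=q_{\alpha^*}$ has $\Delta=6\log D$. Since $N\ge0$, we have $\Phi(N\log2)\le\log\mathbb E_\nu2^N\le3\log D$. Evaluating (4) at $\alpha=\log2$ gives
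$$\Gamma^*\ge(6\log2-3)\log D\ge\log D.$$
Also $\Gamma^*=\alpha^*\Delta-\Phi(\alpha^*N)\le\alpha^*\Delta$, so $\alpha^*\ge1/6$. The remaining claims follow from (10). ∎

In this example, $g=\Gamma^*/D\ge1/D$, whereas $\Gamma^*_{\log}/D=O(D^{-4/3}\log^2D)$. No universal bound of the form $\Gamma^*_{\log}/D\ge cg^\gamma$ with $c>0$ can therefore hold for $\gamma<4/3$.

## 6 Conclusion

The logistic bound always recovers part of the likelihood gain that L-field misses. The worst-case fraction is $\Theta(1/D)$ in general, and $\Theta(1/r)$ for models of order $r$ with bounded degree or bounded width. On near-critical random-cluster models, the collapse proved for L-field in [16] reappears asymptotically.

Two questions remain open. We have located the best exponent in Theorem 2 only within $[4/3,3/2]$. We also do not know whether a fraction $\Omega(1/r)$ is recovered when neither degree nor width is bounded, even for graph cuts.
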